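# Nearly Tight Depth Bounds for Computing $h^{\max}$ and $h^{\mathrm{add}}$ with Higher-Order Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many layers a Graph Neural Network (GNN) needs to compute the heuristics $h^{\max}$ and $h^{\mathrm{add}}$ on the STRIPS learning graphs of all unit-cost tasks of size at most $N$. We consider networks of order $k$ and unrestricted width, in which each layer performs one round of $k$-dimensional Weisfeiler–Leman refinement. For $4\le k\le cN/(\log N\log\log N)$, where $c>0$ is an absolute constant, we prove that $\Omega(N/(\log k\log\log k))$ layers are necessary and $O(N/\log k)$ are sufficient. The lower bound uses delete-free tasks with at most two preconditions per action, and it also holds for their FDR and lifted learning graphs. The closest previous bound for Weisfeiler–Leman refinement is $\Omega(N/k^2)$. As a consequence, we determine the quantifier rank of relaxed reachability in first-order logic with counting up to a factor $O(\log\log N)$.

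## 1 Introduction

GNNs are widely used to learn heuristics for classical planning. Chen, Thiébaux and Trevizan (2024) introduced three graph representations for this purpose, SLG, FLG and LLG, and examined what Message-Passing Neural Networks (MPNNs) can express on them. Their Theorem 4.1 shows that an MPNN on the grounded graphs can approximate bounded values of $h^{\max}$ and $h^{\mathrm{add}}$. It uses $2L+2$ layers, where $L$ is the number of iterations of the usual dynamic programme. Since $L$ can be linear in the size of the task, this is far deeper than the 4 to 16 layers of their experiments. They propose stronger graph learning methods as future work.

The standard way to strengthen an MPNN is to keep an embedding for every $k$-tuple of nodes (Morris et al. 2019; Maron et al. 2019). This can reduce depth exponentially. If every action has one precondition, then the heuristic values of propositions are shortest path distances, and a network of order 2 obtains them in $O(\log L)$ layers by repeated squaring. In this paper, we ask how much depth a higher order can save on general tasks.

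Work on higher-order networks in planning has concentrated on which states can be distinguished at all (Drexler et al. 2024; Khandelwal and Sheth 2026). This does not address our question, because order 1 already distinguishes tasks with different $h^{\max}$ values. The closest results concern structures of size $N$ that the Weisfeiler–Leman (WL) algorithm separates in a small dimension, but only slowly in a larger dimension $k$. All of them weaken quickly as $k$ grows:

1. Immerman (1981) proved a quantifier rank bound of $2^{\Omega(\sqrt{\log N})}$ for alternating reachability. Berkholz and Nordström (2016) adapted it to give roughly $N^{1/(1+\log k)}$ rounds.
2. The graphs of Fürer (2001) need $\Omega(N)$ rounds in one fixed dimension, but only $O(\log N)$ rounds once the dimension is tripled.
3. The layered expanders of Grohe, Lichter and Neuen (2023) need $\Omega(N/k^2)$ rounds, which gives nothing for $k\ge\sqrt N$.

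Superlinear bounds on WL rounds are also known, for example from the papers of 2016 and 2023 just cited. They necessarily concern structures that dimension 1 cannot separate.

We show that order $k$ saves a factor of at most $O(\log k\log\log k)$ in the worst case, for all $k$ up to $cN/(\log N\log\log N)$. The hard tasks belong to a single delete-free domain with one action schema. We also show that a factor $\Omega(\log k)$ can always be saved on SLG if width is unrestricted. Thus the worst-case depth is determined up to a factor $O(\log\log k)$. Our main contribution is the construction for the lower bound. The upper bound adapts the pebbling argument of Hopcroft, Paul and Valiant (1977) and Dymond and Tompa (1985).

## 2 Background and Notation

Logarithms are binary, and we write $\ell(k)=\log(k+3)\cdot\log\log(k+3)$. We identify subsets of a set $X$ with vectors in $\mathbb F_2^X$, and $|v|$ denotes Hamming weight.

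**Planning.** A STRIPS task $\Pi=\langle P,A,s_0,G\rangle$ has propositions $P$, actions $A$, an initial state $s_0\subseteq P$ and a goal $G\subseteq P$. Each action $a$ has sets $\mathrm{pre}(a),\mathrm{add}(a),\mathrm{del}(a)\subseteq P$. All actions cost 1.

Let $\oplus$ be the maximum for $h=h^{\max}$ and the sum for $h=h^{\mathrm{add}}$, with value 0 on the empty set. The dynamic programme for $h$ (Bonet and Geffner 2001) starts with value 0 on $s_0$ and $\infty$ elsewhere. It iterates

$$\mathrm{val}(a)=\bigoplus_{p\in\mathrm{pre}(a)}\mathrm{val}(p),\qquad \mathrm{val}(p)=1+\min_{a:\,p\in\mathrm{add}(a)}\mathrm{val}(a)\quad(p\notin s_0)$$

until convergence, and returns $h(\Pi)=\bigoplus_{p\in G}\mathrm{val}(p)$.

**Learning graphs.** We use the three graphs of Chen, Thiébaux and Trevizan (2024).

- The SLG has nodes $P\cup A$. An edge with label $\iota\in\{\mathrm{pre},\mathrm{add},\mathrm{del}\}$ joins $a$ to each $p\in\iota(a)$. Node features record membership in $P$, $s_0$ and $G$.
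- The FLG of a task in finite domain representation (FDR) has nodes for variables, values and actions. Labelled edges join variables to their values, and actions to their precondition and effect values. Features record the node type and the initial and goal values.
- The LLG of a lifted task has nodes for predicates and objects, with every object adjacent to every predicate. Each initial or goal atom has a node adjacent to its predicate. That node is linked to each of its arguments through an argument node. A further subgraph, attached only to the predicates, encodes the action schemas. Features record node types, argument positions and membership in $s_0$ and $G$.

The *size* of a STRIPS task is the number of nodes plus edges of its SLG.

**Graph neural networks.** The *atomic type* $\mathrm{atp}(\bar u)$ of a tuple of nodes lists their features and the equalities and labelled edges among them. Let $\bar u[i{\leftarrow}v]$ be $\bar u$ with entry $i$ replaced by $v$. On a graph with nodes $V$, the $k$-dimensional WL colours of $\bar u\in V^k$ are $\chi_0(\bar u)=\mathrm{atp}(\bar u)$ and

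$$\chi_{t+1}(\bar u)=\Big(\chi_t(\bar u),\ \{\!\{(\mathrm{atp}(\bar u,v),\chi_t(\bar u[1{\leftarrow}v]),\dots,\chi_t(\bar u[k{\leftarrow}v])) : v\in V\}\!\}\Big).$$

We write $\Gamma\equiv_{k,t}\Gamma'$ if two graphs have the same multiset of colours $\chi_t$.

A *network of order $k$ and depth $t$* follows this recursion for $t$ layers, using vector embeddings and arbitrary message, aggregation and update functions. Its output is any function of the multiset of final embeddings. Order 1 includes MPNNs, even with a global readout in every layer.

Such a network gives equal outputs on $\equiv_{k,t}$-equivalent graphs. Conversely, on a finite set of graphs, every function that is constant on the equivalence classes is computed by such a network. One uses one-hot messages, sum aggregation and feedforward networks that interpolate the finitely many required values, with a reserved output for $\infty$.

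We let $T_h(k,N)$ be the least depth of a network of order $k$ that computes $h$ from the SLG on all tasks of size at most $N$.

**The bijection game.** We use the game of Hella (1996) on graphs with node sets $V$ and $V'$. A position is a pair $(\bar u,\bar u')$ of $k$-tuples of equal atomic type. In each round, Duplicator gives a bijection $g:V\to V'$ and Spoiler picks $v\in V$. Spoiler wins if $\mathrm{atp}(\bar u,v)\ne\mathrm{atp}(\bar u',g(v))$. Otherwise he chooses an index $i$ and overwrites the two $i$-th entries with $v$ and $g(v)$. By induction on $t$, Duplicator can survive $t$ rounds exactly when $\chi_t(\bar u)=\chi_t(\bar u')$.

## 3 Representation

In this section, we represent linear circuits over $\mathbb F_2$ as pairs of planning tasks. The encoding of each bit by two interchangeable nodes follows Immerman (1981) and Cai, Fürer and Immerman (1992).

**Definition 3.1.** A *parity circuit* is a finite set $X$ of variables with an input set $I(x)\subseteq X$ for each $x\in X$, such that the input relation is acyclic. We say that $x$ *reads* the variables in $I(x)$. The *equation* of $x$ is $x=\sum_{y\in I(x)}y$, and its *scope* is $\mathrm{sc}(x)=\{x\}\cup I(x)$. One variable $z$, which no variable reads, is the *output*.

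A variable without inputs has the equation $x=0$, so the only solution of all the equations is zero.

### 3.1 Grounded Tasks

**Definition 3.2.** The *tasks $\Pi_0$ and $\Pi_1$ of a parity circuit* contain the following for each variable $x$ with inputs $y_1,\dots,y_r$:

- propositions $p(x,i,b)$ for $0\le i\le r$ and $b\in\mathbb F_2$, where $p(x,b)$ abbreviates $p(x,r,b)$;
- actions $a(x,i,b,c)$ for $1\le i\le r$ and $b,c\in\mathbb F_2$, with preconditions $p(x,i-1,b)$ and $p(y_i,c)$, add effect $p(x,i,b+c)$ and no delete effects.

Both tasks have the initial state $\{p(x,0,0):x\in X\}$. The goal of $\Pi_b$ is $\{p(z,b)\}$. The tasks *with switches* have two more actions, which require $p(z,b)$ and add $p(z,b+1)$ for $b\in\mathbb F_2$.

The proposition $p(x,i,b)$ states that the first $i$ inputs of $x$ sum to $b$. Let $h$ be either heuristic. Without switches, exactly the propositions with $b=0$ are reachable, so $h(\Pi_0)<\infty=h(\Pi_1)$. With switches, both tasks are solvable and $h(\Pi_1)=h(\Pi_0)+1$.

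The FDR version of these tasks has one two-valued variable per proposition.

### 3.2 Lifted Tasks

**Definition 3.3.** The *lifted version* of $\Pi_b$ has the propositions of $\Pi_b$ as objects. Its only action schema requires $\mathrm{holds}(u)$, $\mathrm{holds}(v)$ and $\mathrm{rule}(u,v,w)$, and adds $\mathrm{holds}(w)$. The initial state contains $\mathrm{holds}(p)$ for each $p\in s_0$. It also contains one atom $\mathrm{rule}(p,p',p'')$ for each action with preconditions $p,p'$, in the order given above, and add effect $p''$. For a switch we take $p=p'$. The goal is $\mathrm{holds}(p(z,b))$.

The STRIPS, FDR and lifted versions have the same heuristic values, and their graphs have the same size up to a constant factor. We write $\mathrm{FLG}(\Pi_b)$ and $\mathrm{LLG}(\Pi_b)$ for the graphs of the latter two.

## 4 Expressiveness

We now state our results and the ideas behind them. Full proofs are in Appendix A.

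We begin with the lower bound. To make $\Pi_0$ look like $\Pi_1$, Duplicator must pretend that the output of the circuit is 1. Our circuit is laid out along a binary tree, with narrow layers near the leaves and wide layers near the root. Duplicator hides the resulting inconsistency along the path to one leaf. When Spoiler has examined too many variables near that leaf, she moves to a leaf further left. Each round costs her only a constant number of leaves on average, and the circuit has only $O(\ell(k))$ variables per leaf.

**Theorem 4.1 (Higher-order GNNs need nearly linear depth).** *There is a constant $C$ such that for all integers $t\ge k\ge1$ there is a parity circuit whose tasks $\Pi_0$ and $\Pi_1$, with or without switches, satisfy the following.*

1. *Both tasks have size at most $Ct\,\ell(k)$.*
2. *The dynamic programmes for $h^{\max}$ and $h^{\mathrm{add}}$ converge on both within $Ct$ iterations.*
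3. *$\mathcal G(\Pi_0)\equiv_{k,t}\mathcal G(\Pi_1)$ for each $\mathcal G\in\{\mathrm{SLG},\mathrm{FLG},\mathrm{LLG}\}$.*

Hence no network of order $k$ and depth $t$ decides relaxed solvability on the pair without switches. On the solvable pair with switches, every such network errs by at least $1/2$ on one task. By item 2, the $2L+2$ layers of Chen, Thiébaux and Trevizan are optimal up to a constant factor for every order $k\le L/C$, already on tasks of size $O(L\,\ell(k))$.

The construction draws on three earlier ideas. Connections at all scales, and the count of positions that are sparsely pebbled at all scales, come from Erdős, Graham and Szemerédi (1975); see also Paul, Tarjan and Celoni (1977). The recursive use of sparse matrices resembles the codes of Spielman (1996). Letting Duplicator respect only short sums of equations is standard in proof complexity (Ben-Sasson and Wigderson 2001; Grigoriev 2001). The new step is a notion of "short" that depends on a leaf, and under which her obligations can only shrink as the leaf moves left.

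Next, we show that a logarithmic saving is always available. If two tasks have different heuristic values, Spoiler traces the difference backwards through best achievers. With $k$ entries he can cross any portion of this derivation with about $k$ edges in $O(k/\log k)$ rounds.

**Theorem 4.2 (Order $k$ saves a factor $\log k$ on SLG).** *Let $h\in\{h^{\max},h^{\mathrm{add}}\}$. Then $T_h(k,N)\le N$ for all $k\ge 1$, and $T_h(k,N)\le 64N/\log(k-2)$ for $4\le k\le N$.*

The two bounds nearly meet.

**Theorem 4.3 (The trade-off between order and depth).** *There is a constant $c>0$ such that for $h\in\{h^{\max},h^{\mathrm{add}}\}$ and $4\le k\le cN/\ell(N)$,*

$$\frac{cN}{\ell(k)}\ \le\ T_h(k,N)\ \le\ \frac{64N}{\log(k-2)}.$$

Relaxed solvability is the alternating reachability problem, with actions as AND nodes and propositions as OR nodes. We therefore also obtain a nearly optimal version of Immerman's bound.

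**Theorem 4.4 (Quantifier rank of relaxed reachability).** *Consider sentences of first-order logic with counting quantifiers, with any number of variables and no built-in order. The least quantifier rank of a sentence that expresses $h^{\max}(\Pi)<\infty$ on the SLGs of all tasks of size at most $N$ is $\Omega(N/(\log N\log\log N))$ and $O(N/\log N)$.*

We note that these are worst-case results, and that the constant in Theorem 4.1 is large. The networks of Theorem 4.2 depend on $N$ and may be extremely wide, so that theorem shows the lower bound to be nearly tight without giving a practical architecture. The lower bound does not cover node identifiers, random node initialisation, or layers that replace several entries of a tuple at once.

## 5 Conclusion

We have determined, up to a factor $O(\log\log k)$, the worst-case depth that networks of order $k\le cN/\ell(N)$ need for $h^{\max}$ and $h^{\mathrm{add}}$ on SLG. With one precondition per action, order 2 reduces the depth exponentially. With two preconditions, even order $\sqrt N$ leaves it nearly linear. We have not closed the remaining gap. The factor $\log\log k$ enters in the count of scenarios in Lemma A.2, and we do not know whether it is necessary. It is also open whether the saving of Theorem 4.2 is attainable with narrow networks.

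## References

Ben-Sasson, E.; and Wigderson, A. 2001. Short Proofs Are Narrow: Resolution Made Simple. *J. ACM* 48(2).

Berkholz, C.; and Nordström, J. 2016. Near-Optimal Lower Bounds on Quantifier Depth and Weisfeiler–Leman Refinement Steps. In *LICS*. arXiv:1608.08704.

Bonet, B.; and Geffner, H. 2001. Planning as Heuristic Search. *Artif. Intell.* 129.

Cai, J.; Fürer, M.; and Immerman, N. 1992. An Optimal Lower Bound on the Number of Variables for Graph Identification. *Combinatorica* 12(4).

Chen, D. Z.; Thiébaux, S.; and Trevizan, F. 2024. Learning Domain-Independent Heuristics for Grounded and Lifted Planning. In *AAAI*. arXiv:2312.11143.

Drexler, D.; Ståhlberg, S.; Bonet, B.; and Geffner, H. 2024. Symmetries and Expressive Requirements for Learning General Policies. In *KR*. arXiv:2409.15892.

Dymond, P. W.; and Tompa, M. 1985. Speedups of Deterministic Machines by Synchronous Parallel Machines. *J. Comput. Syst. Sci.* 30(2).

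Erdős, P.; Graham, R. L.; and Szemerédi, E. 1975. On Sparse Graphs with Dense Long Paths. *Comput. Math. Appl.* 1.

Fürer, M. 2001. Weisfeiler-Lehman Refinement Requires at Least a Linear Number of Iterations. In *ICALP*.

Grigoriev, D. 2001. Linear Lower Bound on Degrees of Positivstellensatz Calculus Proofs for the Parity. *Theor. Comput. Sci.* 259.

Grohe, M.; Lichter, M.; and Neuen, D. 2023. The Iteration Number of the Weisfeiler-Leman Algorithm. In *LICS*. arXiv:2301.13317.

Hella, L. 1996. Logical Hierarchies in PTIME. *Inf. Comput.* 129(1).

Hopcroft, J.; Paul, W.; and Valiant, L. 1977. On Time Versus Space. *J. ACM* 24(2).

Immerman, N. 1981. Number of Quantifiers Is Better Than Number of Tape Cells. *J. Comput. Syst. Sci.* 22(3).

Khandelwal, V.; and Sheth, A. 2026. Plan Length Is Not Difficulty: Matched Planning Tasks and Weisfeiler–Leman Limits for Learned Heuristics. arXiv:2612.33608.

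Maron, H.; Ben-Hamu, H.; Serviansky, H.; and Lipman, Y. 2019. Provably Powerful Graph Networks. In *NeurIPS*.

Morris, C.; Ritzert, M.; Fey, M.; Hamilton, W. L.; Lenssen, J. E.; Rattan, G.; and Grohe, M. 2019. Weisfeiler and Leman Go Neural: Higher-Order Graph Neural Networks. In *AAAI*.

Paul, W. J.; Tarjan, R. E.; and Celoni, J. R. 1977. Space Bounds for a Game on Graphs. *Math. Syst. Theory* 10.

Spielman, D. A. 1996. Linear-Time Encodable and Decodable Error-Correcting Codes. *IEEE Trans. Inf. Theory* 42(6).

## A Proofs of Theorems

### A.1 Proof of Theorem 4.1

Fix the constants $\gamma=2^{-10}$, $d=12/\gamma$ and $D=4d+1$. We use two standard bounds on the number of vectors in $\mathbb F_2^n$ of weight at most $s$, for real $s$. This number is at most $(en/s)^s$ if $0<s\le n$. It is at most $2^{\eta(s/n)n}$ if $s\le n/2$, where $\eta$ is the binary entropy function.

**Lemma A.1.** *Let $w,w'$ be positive integers with $w/4\le w'\le w$. Let $\mathcal F\subseteq\mathbb F_2^n$ consist of at most $2^{w/12}$ vectors, each of weight greater than $\gamma w/4$. Then there is a $w'\times n$ matrix $M$ with at most $d$ ones per column such that $|Mv|>w'/8$ for all $v\in\mathcal F$.*

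*Proof.* Let $\xi\in\mathbb F_2^{w'}$ be zero with probability $1/2$, and a uniformly random unit vector otherwise. For every $u\in\mathbb F_2^{w'}$,

$$\mathbb E\,(-1)^{u\cdot\xi}=1-|u|/w'\in[0,e^{-|u|/w'}].$$

Let each column of $M$ be an independent sum of $d$ independent copies of $\xi$. For $v\in\mathcal F$, the vector $Mv$ is a sum of $d|v|\ge3w'$ copies. Fourier inversion gives, for every $y$,

$$\Pr[Mv=y]\le2^{-w'}\sum_u e^{-3|u|}=\Big(\frac{1+e^{-3}}2\Big)^{w'}\le2^{-0.92w'}.$$

At most $2^{\eta(1/8)w'}\le2^{0.55w'}$ vectors $y$ have weight at most $w'/8$. So each $v$ fails with probability at most $2^{-0.37w'}<2^{-w/12}$, and a union bound finishes the proof. ∎

**The tree.** Let $H$ be the least integer with $\gamma2^H\ge D(k+2)$. Let $q$ be the least integer with

$$m:=q2^H>D(2t+1)/\gamma.$$

Since $k\le t$, we have $2^H=O(k)$ and $m=O(t)$.

Take $q$ perfect binary trees of height $H$, called *blocks*, and join them into one tree. Start with the first block. For each further block, create a new root whose left subtree is the tree built so far and whose right subtree is that block. The $q-1$ new nodes form the *spine*.

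The tree has $m$ leaves, and every right child lies in a block. The *level* $\mathrm{lev}(J)$ of a node $J$ in a block is its height, and spine nodes have level $H$. Every node counts as its own ancestor.

**The circuit.** Put $w_j=2^j\lceil\log(j+2)\rceil$, so that $w_0=1$ and $w_j/4\le w_{j-1}\le w_j$. Each tree node $J$ has two *layers* $\mathrm{in}_J$ and $\mathrm{out}_J$ of $w_J:=w_{\mathrm{lev}(J)}$ variables each. Let $X_J$ be the union of all layers in the subtree of $J$. If $J$ lies in a block and has level $j$, then

$$|X_J|=\sum_{i=0}^j2^{j-i}\cdot2w_i\le2(j+1)w_j.\tag{1}$$

An internal node $J$ with left child $J_0$ and right child $J_1$ has the following connections.

| Matrix | Layer that is read (rows) | Layers that read it (columns) |
|---|---|---|
| $M^1_J$ | $\mathrm{out}_{J_1}$ | $\mathrm{out}_J$ |
| $M^2_J$ | $\mathrm{out}_{J_0}$ | $\mathrm{out}_J,\ \mathrm{in}_{J_1},\ \mathrm{out}_{J_1}$ |
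| $M^3_J$ (only if $J$ is in a block) | $\mathrm{in}_J$ | $\mathrm{in}_{J_0},\ \mathrm{out}_{J_0},\ \mathrm{in}_{J_1},\ \mathrm{out}_{J_1}$ |

An entry 1 in row $y$ and column $x$ means $y\in I(x)$. The matrices have at most $d$ ones per column and are chosen in Lemma A.2. Finally, we add a balanced binary tree of $w_H-1$ variables with two inputs each, which sums the out-layer of the root. Its top variable is the output $z$.

Order the layers recursively as $\mathrm{in}_J$, the subtree of $J_0$, the subtree of $J_1$, and $\mathrm{out}_J$. Each layer reads only earlier layers. So the circuit is acyclic, and its depth is at most $4m+\lceil\log w_H\rceil=O(t)$. Each variable indexes a column in at most four matrices, so every scope has size at most $D$. By (1),

$$|X|=O(qHw_H)=O(mH\log H)=O(t\,\ell(k)).$$

Each variable contributes $O(1)$ propositions and actions, which proves item 1 of the theorem. Without switches, the dependencies between propositions are acyclic and have depth $O(t)$. The switches add one iteration. This proves item 2, and it remains to prove item 3.

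**Traces.** The *trace* of $\sigma\subseteq X$ is the vector $R\in\mathbb F_2^X$ defined in reverse topological order by

$$R(y)=\sigma(y)+\sum_{x:\,y\in I(x)}R(x).$$

Equivalently, $R$ is the unique set of variables whose scopes sum to $\sigma$. The trace is linear in $\sigma$, and the trace of $\mathrm{sc}(x)$ is $\{x\}$.

Let $\rho_J=\rho_J(\sigma)$ and $\pi_J=\pi_J(\sigma)$ be the restrictions of the trace to $\mathrm{in}_J$ and $\mathrm{out}_J$. For an internal node $J$, the table gives

$$\begin{aligned}
\pi_{J_1}&=\sigma|_{\mathrm{out}_{J_1}}+M^1_J\,\pi_J,\\
\pi_{J_0}&=\sigma|_{\mathrm{out}_{J_0}}+M^2_J\,(\pi_J,\rho_{J_1},\pi_{J_1}),\\
\rho_J&=\sigma|_{\mathrm{in}_J}+M^3_J\,(\rho_{J_0},\pi_{J_0},\rho_{J_1},\pi_{J_1}),
\end{aligned}\tag{2}$$

where the last line applies if $J$ is in a block.

The only variables of $X_J$ that are read from outside $X_J$ lie in $\mathrm{out}_J$. Hence the trace on $X_J$ is determined by $\pi_J$, by $\sigma\cap X_J$ and by the matrices in the subtree of $J$. We call this fact *locality*.

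A vector on a layer of $w$ variables is *light* if its weight is at most $\gamma w$, and *heavy* otherwise. A set $\sigma$ is *sparse at $J$* if $|\sigma\cap X_J|\le\gamma2^{\mathrm{lev}(J)}$.

**Lemma A.2.** *The matrices can be chosen so that the following holds for every internal node $J$, and for every $\sigma$ that is sparse at $J$ and has $|\pi_J|\le2\gamma w_J$.*

- *(a) If $\pi_J$ is heavy, then $\pi_{J_1}$ is heavy.*
- *(b) If one of $\pi_J,\rho_{J_1},\pi_{J_1}$ is heavy, then $\pi_{J_0}$ is heavy.*
- *(c) If $J$ is in a block and one of $\rho_{J_0},\pi_{J_0},\rho_{J_1},\pi_{J_1}$ is heavy, then $\rho_J$ is heavy.*

*Proof.* We choose the matrices from the leaves upwards. Suppose that those below $J$ are fixed. Write $j=\mathrm{lev}(J)$, $\lambda=\lceil\log(j+2)\rceil$ and $w=2^j\lambda$. Let $Y=X_J$ if $J$ is in a block, and $Y=X_{J_1}$ if $J$ is on the spine. In both cases $|Y|\le2(j+1)w$ by (1).

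A *scenario* is a pair $(\pi,\tau)$ with $\pi\in\mathbb F_2^w$, $|\pi|\le2\gamma w$, $\tau\subseteq Y$ and $|\tau|\le\gamma2^j$. Every $\sigma$ as in the lemma yields a scenario $(\pi_J,\sigma\cap Y)$, whatever the remaining matrices turn out to be. There are at most $2^{\eta(2\gamma)w}\le2^{0.03w}$ choices of $\pi$. The number of choices of $\tau$ is at most

$$\big(2e(j+1)\lambda/\gamma\big)^{\gamma2^j}\le2^{15\lambda\gamma2^j}\le2^{0.02w},$$

because $\log(2e/\gamma)<13$, $\log(j+1)\le\lambda$ and $\log\lambda\le\lambda$. So there are at most $2^{w/12}$ scenarios.

We apply Lemma A.1 three times, with $w'$ the number of rows of the matrix being chosen. Every layer involved has between $w/4$ and $w$ variables, so every heavy vector on it has weight greater than $\gamma w/4$.

1. Choose $M^1_J$ for the family of heavy vectors $\pi$ that occur in scenarios.
2. By (2) and locality, each scenario now determines $(\pi_J,\rho_{J_1},\pi_{J_1})$. Choose $M^2_J$ for the family of those triples that have a heavy component.
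3. If $J$ is in a block, each scenario now determines $(\rho_{J_0},\pi_{J_0},\rho_{J_1},\pi_{J_1})$. Choose $M^3_J$ for the family of those quadruples that have a heavy component.

Under the hypothesis of (a), (b) or (c), the matrix product in the corresponding line of (2) has weight greater than $w'/8$. The restriction of $\sigma$ in that line has weight at most $\gamma2^j\le4\gamma w'$. Their sum is heavy because $1/8-4\gamma>\gamma$. ∎

**Duplicator's obligations.** A leaf $f$ is *clear* for $S\subseteq X$ if $S$ is sparse at every ancestor of $f$. For any leaf $f$, let

$$K_f(S)=\{\sigma\subseteq S:\ \pi_J(\sigma)\text{ is light for every ancestor }J\text{ of }f\}.$$

**Lemma A.3.** *Let $f$ be clear for $S$.*

- *(i) $K_f(S)$ is a linear subspace of $\mathbb F_2^S$.*
- *(ii) If the leaf $f'$ lies to the left of $f$, then $K_{f'}(S)\subseteq K_f(S)$.*
- *(iii) If $\mathrm{sc}(x)\subseteq S$, then $\mathrm{sc}(x)\in K_f(S)$.*
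- *(iv) $\{z\}\notin K_f(S)$.*

*Proof.* Every subset of $S$ is sparse at every ancestor of $f$.

(i) The set contains zero. Let $\sigma$ be the sum of two members. By linearity, $|\pi_J(\sigma)|\le2\gamma w_J$ at every ancestor $J$ of $f$. Since $w_f=1$, we get $\pi_f(\sigma)=0$, which is light. If $\pi_J(\sigma)$ were heavy at some ancestor, take the lowest such $J$. By (a) and (b), the vector $\pi$ is then heavy at both children of $J$. One of them is an ancestor of $f$, a contradiction.

(ii) Let $\sigma\in K_{f'}(S)$, and let $J$ be the lowest common ancestor of the two leaves. Then $J_0$ is an ancestor of $f'$ and $J_1$ is an ancestor of $f$. The vector $\pi$ is light at $J_0$ and at all ancestors of $J$. By (b), both $\rho_{J_1}$ and $\pi_{J_1}$ are light.

The node $J_1$ is a right child, so the path from $J_1$ to $f$ lies in a block. If $\rho$ and $\pi$ are light at an internal node of this path, then by (c) they are light at both of its children. So they are light along the whole path, and $\sigma\in K_f(S)$.

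(iii) The trace is $\{x\}$, so $\pi_J=0$ unless $x\in\mathrm{out}_J$. If $x\in\mathrm{out}_J$ for an ancestor $J$ of $f$, then $|\pi_J|=1\le|S\cap X_J|\le\gamma2^{\mathrm{lev}(J)}\le\gamma w_J$.

(iv) The trace of $\{z\}$ is 1 on the whole summation tree, and hence on the whole out-layer of the root. This vector is heavy. ∎

**A game on the circuit.** We use a variant of the game of Berkholz and Nordström (2016). Write $\mathrm{sc}(Q)=\bigcup_{x\in Q}\mathrm{sc}(x)$. A *position* $(Q,\alpha)$ consists of

- a set $Q\subseteq X$ with $z\in Q$ and $|Q|\le k+2$, and
- an assignment $\alpha:\mathrm{sc}(Q)\to\mathbb F_2$ that has $\alpha(z)=1$ and satisfies the equation of every $x\in Q$.

Duplicator chooses the first position, which has $Q=\{z\}$. In a move, Spoiler keeps a subset $Q^-\subseteq Q$ with $z\in Q^-$ and $|Q^-|\le k+1$, and names a variable $x$. Duplicator must give a position $(Q^-\cup\{x\},\alpha')$ such that $\alpha'$ agrees with $\alpha$ on $\mathrm{sc}(Q^-)$.

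**Lemma A.4.** *Duplicator can survive $2t$ moves.*

*Proof.* Let $W$ be the union of the scopes of $z$ and of all variables named so far, so that $|W|\le D(2t+1)$. Call a leaf *spoilt* if $W$ is not sparse at some ancestor within its block.

The maximal block nodes $J$ at which $W$ is not sparse have disjoint sets $X_J$. Each of them has $2^{\mathrm{lev}(J)}<|W\cap X_J|/\gamma$ leaves. So at most $|W|/\gamma<m$ leaves are spoilt. Let $f$ be the rightmost leaf that is not spoilt. Since $W$ only grows, $f$ never moves right.

The leaf $f$ is clear for $S=\mathrm{sc}(Q)$. At ancestors in its block, this follows from $S\subseteq W$. On the spine, it follows from $|S|\le D(k+2)\le\gamma2^H$.

View an assignment $\alpha$ on $S$ as the linear functional $\sigma\mapsto\sum_{y\in\sigma}\alpha(y)$ on $\mathbb F_2^S$. Duplicator maintains that $\alpha(z)=1$ and that $\alpha$ vanishes on $K_f(S)$. By (iii), such an $\alpha$ satisfies the equations of $Q$. By (i) and (iv), one exists at the start.

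Consider a move. Let $S^-=\mathrm{sc}(Q^-)$ and $S'=S^-\cup\mathrm{sc}(x)$, and let $f'$ be the new leaf. The old leaf $f$ is clear for $S^-$, and $f'$ equals $f$ or lies to its left. So (ii) gives

$$\mathbb F_2^{S^-}\cap K_{f'}(S')=K_{f'}(S^-)\subseteq K_f(S^-)\subseteq K_f(S).$$

Thus $\alpha$ vanishes on the intersection of $\mathbb F_2^{S^-}$ with $K_{f'}(S')$, and the latter is a subspace by (i). Hence there is a linear functional $\alpha'$ on $\mathbb F_2^{S'}$ that equals $\alpha$ on $\mathbb F_2^{S^-}$ and vanishes on $K_{f'}(S')$. It has $\alpha'(z)=1$ because $z\in S^-$. ∎

**From the circuit to the graphs.** The *gadget* of $x$ consists of the propositions and actions whose first entry is $x$. The switches belong to the gadget of $z$.

Let $(Q,\alpha)$ be a position, and let $x\in Q$ have inputs $y_1,\dots,y_r$. Put $\beta_i=\alpha(y_1)+\dots+\alpha(y_i)$, so that $\beta_0=0$ and $\beta_r=\alpha(x)$. The *shift* by $\alpha$ permutes the gadget of $x$ by

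$$p(x,i,b)\mapsto p(x,i,b+\beta_i),\qquad a(x,i,b,c)\mapsto a(x,i,b+\beta_{i-1},c+\alpha(y_i)),$$

and it exchanges the two switches if $x=z$. It depends only on the values of $\alpha$ on $\mathrm{sc}(x)$.

Together, the shifts for $x\in Q$ form an isomorphism between the subgraphs of $\mathrm{SLG}(\Pi_0)$ and $\mathrm{SLG}(\Pi_1)$ induced by the gadgets of $Q$:

- Edges within a gadget are preserved because $\beta_i=\beta_{i-1}+\alpha(y_i)$ and, for the switches, because $\alpha(z)=1$.
- An edge between gadgets joins $a(x,i,b,c)$ to $p(y_i,c)$. If $x,y_i\in Q$, then $c$ is shifted by $\alpha(y_i)$ at both ends.
- Initial propositions are fixed, and the goal $p(z,0)$ is mapped to the goal $p(z,1)$.

The same holds for the other two graphs. In the FLG, the variable node and the two value nodes of a proposition move with that proposition. In the LLG, an object moves with its proposition. An atom and its argument nodes move with the action or proposition that the atom describes, which preserves argument positions and maps goal atom to goal atom. The predicate nodes and the schema subgraph are placed in the gadget of $z$ and are fixed. In all three cases, the gadgets partition the nodes.

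Duplicator now plays the bijection game on $\mathcal G(\Pi_0)$ and $\mathcal G(\Pi_1)$. Alongside the tuples $(\bar u,\bar u')$, she maintains a position $(Q,\alpha)$ reached by the strategy of Lemma A.4. The entries of $\bar u$ lie in gadgets of $Q$, and $\bar u'$ is the shift of $\bar u$.

Let $Q^-$ consist of $z$ and the variables whose gadgets meet $\bar u$. For each $x\in X$, let $\alpha_x$ be her reply if Spoiler were to keep $Q^-$ and name $x$. Her bijection maps the gadget of each $x$ by the shift by $\alpha_x$. If Spoiler picks a node in the gadget of $x$, she adopts the position $(Q^-\cup\{x\},\alpha_x)$. The isomorphism above shows that the atomic types agree. So each round costs one move of the circuit game.

Starting from empty tuples, apply this procedure $k$ times, appending the chosen nodes instead of overwriting. This defines a bijection $\bar u\mapsto\bar u'$ between the $k$-tuples of the two graphs, since each entry is mapped by a bijection that depends only on the earlier entries. As $k+t\le2t$, Duplicator survives $t$ further rounds from every such pair. Hence $\chi_t(\bar u)=\chi_t(\bar u')$ for all $\bar u$, which proves item 3. ∎

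### A.2 Proof of Theorem 4.2

Let $\Pi$ and $\Pi'$ have size at most $N$ and satisfy $h(\Pi)<h(\Pi')$. Let $\mathrm{val}$ and $\mathrm{val}'$ be their value functions. Suppose that $\mathrm{SLG}(\Pi)\equiv_{k,t}\mathrm{SLG}(\Pi')$, where $t$ is the claimed bound rounded down. We derive a contradiction by letting Spoiler win within $t$ rounds.

Define a directed graph $\Delta$ on the propositions and actions of $\Pi$ that have finite value. The predecessors of an action are its preconditions. A proposition $p\notin s_0$ has one predecessor, a chosen achiever $a$ with $\mathrm{val}(p)=\mathrm{val}(a)+1$. Propositions in $s_0$ have none. Values never decrease along arcs, and they increase on arcs into propositions. So $\Delta$ is acyclic. It has at most $N$ vertices and at most $N$ arcs.

Spoiler *holds* a vertex $v$ of $\Delta$ if it is an entry of the current tuple. It is *marked* if its partner $v'$ in the other tuple has $\mathrm{val}(v)<\mathrm{val}'(v')$. Atomic types record equalities, so a vertex keeps its partner for as long as it is held.

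Colours determine which tuples are constant. So there is a bijection $g$ with $\chi_t(v,\dots,v)=\chi_t(g(v),\dots,g(v))$ for all nodes $v$. It maps the goal of $\Pi$ onto that of $\Pi'$. Since $\oplus$ is monotone, some goal proposition $v$ has $\mathrm{val}(v)<\mathrm{val}'(g(v))$. The game starts from this pair of constant tuples, so Spoiler holds a marked vertex.

Spoiler uses two kinds of rounds. In a *probe*, he picks a vertex of his choice and sees whether it is marked. In a *descent* from a marked vertex $v$ with partner $v'$, he wins or obtains a marked predecessor of $v$.

To descend, let $g$ now be Duplicator's bijection in the current round. For each label, it must map the neighbours of $v$ onto those of $v'$, or Spoiler wins at once. There are two cases.

- If $v$ is an action, monotonicity of $\oplus$ gives a precondition $p$ with $\mathrm{val}(p)<\mathrm{val}'(g(p))$.
- If $v$ is a proposition, then $v\notin s_0$, as otherwise $v'$ would be initial and have value 0. Let $a$ be its predecessor. Then $g(a)$ achieves $v'$, so $\mathrm{val}'(g(a))\ge\mathrm{val}'(v')-1>\mathrm{val}(a)$.

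Descents alone win within $N$ rounds for every $k\ge1$. This proves the first bound.

For a set $U$ of vertices, Spoiler *exits* $U$ if he wins, or if he obtains a marked vertex outside $U$ that is a predecessor of a vertex in $U$. The next lemma is the argument of Dymond and Tompa (1985), arranged to allow unbounded in-degree.

**Lemma A.5.** *Let $U$ span at most $\mu$ arcs, where $\mu\ge2$ is real. Suppose that Spoiler holds a marked vertex of $U$ and has enough entries to keep every vertex he picks. Then he can exit $U$ within $\min\{\mu+1,\ 32\mu/\log\mu\}$ rounds.*

*Proof.* Descents exit $U$ within $\mu+1$ rounds, since all but the last follow distinct arcs inside $U$. This also gives the second bound when $\mu\le2^{16}$. For $l=\log\mu>16$, we use induction on $\lceil l\rceil$.

If $U$ spans at most $\mu/2$ arcs, the induction hypothesis suffices. Otherwise order $U$ topologically. Let $v^*$ be the first vertex such that the prefix ending in $v^*$ spans more than $\mu/2$ arcs. Let $U_0$ and $U_1$ be the vertices before and after $v^*$. Each of these sets spans at most $\mu/2$ arcs, and exiting $U_0$ also exits $U$. Let $\kappa$ be the number of arcs from $U_0$ to $U_1$.

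*Case $\kappa\ge4\mu/l$.* Spoiler exits $U_1$, descends from $v^*$ and exits $U_0$, performing each step only if his current marked vertex lies there. The sets $U_0$ and $U_1$ span at most $\mu(1-4/l)$ arcs in total, not counting arcs between them. Choose upper bounds $\mu_0,\mu_1\le\mu/2$ on their numbers of arcs with $\mu_0+\mu_1=\mu(1-4/l)$. This sum is at least $3\mu/4$, so $\mu_0,\mu_1\ge\mu/4$. The number of rounds is at most

$$1+\frac{32\mu(1-4/l)}{l-2}=1+\frac{32\mu}{l}-\frac{64\mu}{l(l-2)}\le\frac{32\mu}{l}.$$

*Case $\kappa<4\mu/l$.* Spoiler probes $v^*$ and the tails of the $\kappa$ arcs. If he now holds a marked vertex in $U_0\cup\{v^*\}$, he descends from $v^*$ if necessary and exits $U_0$ if necessary. Otherwise his marked vertex lies in $U_1$, and he exits $U_1$. The vertex he obtains is marked, so it is not one of those probed and therefore lies outside $U$. The number of rounds is at most

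$$\kappa+2+\frac{16\mu}{l-1}\le\frac{32\mu}{l}.\qquad∎$$

Now let $4\le k\le N$ and $\mu=k-2$. Cut a topological order of $\Delta$ greedily into maximal intervals that each span at most $\mu$ arcs. Each interval except the last spans more than $\mu$ arcs once the next vertex is added, and these sets of arcs are disjoint. So there are at most $N/\mu+1$ intervals.

Spoiler repeatedly exits the interval that contains his marked vertex, and afterwards keeps only the new marked vertex. An exit takes at most $\mu+1$ rounds, so $\mu+2=k$ entries suffice. Each exit wins or reaches an earlier interval. Hence he wins within

$$\Big(\frac N\mu+1\Big)\frac{32\mu}{\log\mu}\le\frac{64N}{\log(k-2)}$$

rounds, which is the required contradiction. So $h$ is constant on the $\equiv_{k,t}$-classes of the finitely many SLGs of size at most $N$, and a network of order $k$ and depth $t$ computes it. ∎

### A.3 Proof of Theorem 4.3

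The upper bound is Theorem 4.2. For the lower bound, take $C\ge1$ from Theorem 4.1, and let $c=1/C$ and $t=\lfloor cN/\ell(k)\rfloor$. Since $k\le cN/\ell(N)\le cN/\ell(k)$, we have $t\ge k$. Theorem 4.1 gives two tasks of size at most $N$ with different values of $h$ and $\equiv_{k,t}$-equivalent SLGs. They are also equivalent at every smaller depth. Hence $T_h(k,N)\ge t+1>cN/\ell(k)$. ∎

### A.4 Proof of Theorem 4.4

We use the correspondence of Cai, Fürer and Immerman (1992), in the form of Corollary 2.2 of Grohe, Lichter and Neuen (2023). Let $k\ge2$. If $\Gamma\equiv_{k,t}\Gamma'$, then the graphs satisfy the same counting sentences with $k+1$ variables and quantifier rank at most $t$. If $\Gamma\not\equiv_{k,t}\Gamma'$, then a counting sentence of rank at most $k+t$ separates them.

For the lower bound, let $N$ be large and apply Theorem 4.1 without switches, with $k=t=\lfloor N/(C\ell(N))\rfloor$. The two tasks have size at most $N$, and exactly one has finite $h^{\max}$. A sentence of rank at most $t$ can be rewritten with at most $t$ variables, so no such sentence separates their SLGs.

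For the upper bound, take $k=\lceil\sqrt N\rceil$ in Theorem 4.2. Among tasks of size at most $N$, each SLG with finite $h^{\max}$ is separated from each SLG with infinite $h^{\max}$ by a sentence of rank $O(N/\log N)$. There are finitely many such graphs up to isomorphism. A Boolean combination of these sentences therefore expresses $h^{\max}(\Pi)<\infty$ with the same bound on the rank. ∎
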